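# GRAVITY BODIES WITHOUT SEMIDEFINITE LIFTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gravity body of Brieden and Gritzmann is the convex hull of the tuples of cluster centers of all fractional clusterings that obey given bounds on the cluster weights. For exactly prescribed weights it is a linear image of a transportation polytope. We ask whether an exact linear, or at least semidefinite, formulation survives when the weights may vary. It does for collinear points, but it can fail already in the plane. For every $k\ge 9$ and every sufficiently large $m$ not divisible by $k$, there is an open set of configurations of $m$ points of unit weight whose gravity body for the bounds $\lfloor m/k\rfloor$ and $\lceil m/k\rceil$ is not a projection of any spectrahedron. Moreover, every sufficiently large weighted point set with no three points on a line has such a gravity body, for suitable bounds and a bounded number of clusters.

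**Key words.** constrained clustering, gravity body, power diagram, spectrahedral shadow, copositive matrix

**AMS subject classifications.** 90C22, 90C27, 52A20, 14P10, 91C20

## 1. Introduction

Many criteria for the quality of a clustering depend only on the centers of gravity of its clusters. Brieden and Gritzmann [5] therefore collected the centers of all balanced clusterings of a weighted point set in one convex set, the *gravity body*, and related its extreme points to power diagrams.

When the cluster weights are prescribed, the centers depend linearly on the assignment. The gravity body is then a polytope with an explicit linear programming formulation. See [1], [2], [9] for its predecessors and [17] for a nonatomic analogue. In applications the weights are usually confined only to short intervals, and the centers become quotients of linear functions. The algorithms in [4], [5] avoid these quotients by alternating between centers and assignments or by freezing the denominators. It is natural to ask whether the gravity body itself still has an exact formulation, if necessary with auxiliary variables and semidefinite constraints.

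We show that in general it has none. This happens in the plane, with unit weights, and under the tightest integer bounds that admit a clustering. The result also corrects an assertion in [5, Lemma 3.1], according to which gravity bodies for unit weights are polytopes spanned by the integer clusterings. We prove that assertion for collinear points. The main theorems of [5] do not depend on it.

Convex semialgebraic sets without a semidefinite lift were first found by Scheiderer [14]. Later examples include the cones of copositive matrices of order at least five [3], their analogues over symmetric cones [11], and certain hyperbolicity cones [12]. For positive results on convex hulls of ratios and of sparse quadratic terms, see [8] and [10]. Our proof uses the method of Bodirsky, Kummer, and Thom [3], together with Scheiderer's idea of shrinking a polynomial to an infinitesimal scale. Two further ingredients are needed. One is an obstruction sparse enough to live on a path of clusters. The other is a power diagram that brings this obstruction to the boundary of a planar gravity body.

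Section 2 fixes the notation and states the results, and section 3 treats two cases in which lifts exist. The obstruction is derived in section 4 and placed in gravity bodies in section 5. Section 6 contains an approximation bound and the remaining open cases.

## 2. Basic notation and main results

**2.1. Clusterings and gravity bodies.** Let $X=\{x_1,\dots,x_m\}\subset\mathbb R^d$ consist of distinct points with weights $\omega_1,\dots,\omega_m>0$. A *clustering* $\mathcal C=(C_1,\dots,C_k)$ is given by numbers $\xi_{i,j}\ge0$ with $\sum_i\xi_{i,j}=1$. We call $\omega_j\xi_{i,j}$ the *mass* of $x_j$ in $C_i$. The *weight* and *center* of $C_i$ are

$$\omega(C_i)=\sum_j\omega_j\xi_{i,j},\qquad c_i=\frac1{\omega(C_i)}\sum_j\omega_j\xi_{i,j}x_j .$$

The support $\operatorname{supp}(C_i)$ consists of the points with positive mass in $C_i$. The bipartite *support graph* joins each index $i$ to the points of $\operatorname{supp}(C_i)$.

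Given bounds $0<\kappa_i^-\le\kappa_i^+$, the clustering is *balanced* if $\kappa_i^-\le\omega(C_i)\le\kappa_i^+$ for all $i$. The balanced clusterings form a polytope $\mathrm{BC}^\pm$, which we assume nonempty. With $\mathbf c(\mathcal C)=(c_1,\dots,c_k)$, the *gravity body* is

$$Q^\pm=\operatorname{conv}\{\mathbf c(\mathcal C):\mathcal C\in\mathrm{BC}^\pm\}\subset\mathbb R^{dk}.$$

It is compact and semialgebraic. Admitting only $\xi_{i,j}\in\{0,1\}$ gives a polytope $Q_I^\pm$, which for unit weights is the mean partition polytope of [6].

Cluster $i$ is *flexible* if $\kappa_i^-<\kappa_i^+$. By the *combinatorial case* we mean unit weights and integer bounds. In this case $\mathrm{BC}^\pm$ has integer vertices, by total unimodularity.

**2.2. Spectrahedral shadows.** A set $Q\subset\mathbb R^n$ is a *spectrahedral shadow* if

$$Q=\Big\{z:\ A_0+\sum_i z_iA_i+\sum_j w_jB_j\succeq0\ \text{ for some }w\Big\}\tag{2.1}$$

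for finitely many real symmetric matrices $A_i,B_j$ of a common size. Polytopes are spectrahedral shadows, and so are linear images of spectrahedral shadows.

A linear map that is injective on $X$, applied to each center, takes the gravity body of $X$ to that of its image. Negative results therefore pass from the plane to all higher dimensions.

**2.3. Main results.** The first result concerns clusters whose sizes are as equal as integer bounds allow.

**THEOREM 2.1.** *Let $d\ge2$ and $k\ge9$, and let $m$ be sufficiently large and not divisible by $k$. There is a nonempty open set of configurations $(x_1,\dots,x_m)\in(\mathbb R^d)^m$ for which the gravity body with*

$$\omega_j=1,\qquad \kappa_i^-=\lfloor m/k\rfloor,\qquad\kappa_i^+=\lceil m/k\rceil$$

*is not a spectrahedral shadow.*

If $k$ divides $m$, the two bounds coincide and the body is a polytope. The second result shows that no special arrangement of the points is needed once the bounds may be chosen freely.

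**THEOREM 2.2.** *There is an absolute constant $m_0$ with the following property. Let $X\subset\mathbb R^d$ have at least $m_0$ points, no three of them collinear, and arbitrary positive weights. Then there are bounds for at most $m_0+10$ clusters, only five of them flexible, such that $Q^\pm$ is not a spectrahedral shadow.*

In the opposite direction we have the following. Part (a) shows that the dimension in Theorem 2.1 is optimal.

**THEOREM 2.3.** (a) *If $X$ is collinear, then $Q^\pm$ is a polytope, spanned by the vectors $\mathbf c(\mathcal C)$ for the vertices $\mathcal C$ of $\mathrm{BC}^\pm$. In the combinatorial case it equals $Q_I^\pm$.*

(b) *If at most two clusters are flexible, then $Q^\pm$ is a spectrahedral shadow.*

## 3. Gravity bodies that have lifts

We first show by an example that integrality of $\mathrm{BC}^\pm$ does not imply $Q^\pm=Q_I^\pm$. Let $x_1,x_2,x_3$ be the vertices of a triangle, with unit weights and barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$. Take two clusters with weights in $[1,2]$, and consider the affine function

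$$\lambda_3(c_1)+\lambda_3(c_2)-\lambda_2(c_1)-\lambda_1(c_2).$$

Its value is $1/2$ for the integer clusterings with $x_1$ in $C_1$ and $x_2$ in $C_2$, and at most $1-1/2$ for the other integer clusterings. Putting $x_1$ in $C_1$, putting $x_2$ in $C_2$, and splitting $x_3$ evenly gives $2/3$.

We will use an observation from [5]: *if $\mathbf c(\mathcal C)$ is an extreme point of $Q^\pm$, then the support graph of $\mathcal C$ is a forest.* Indeed, mass can be pushed around a cycle in either direction. This preserves all weights and moves $\mathbf c(\mathcal C)$ along a line.

*Proof of Theorem 2.3.* (a) We may assume $X\subset\mathbb R$. Let $\mathbf c$ be an exposed point of $Q^\pm$, say the unique maximizer of $\sum_i b_ic_i$. Among the balanced clusterings with $\mathbf c(\mathcal C)=\mathbf c$, choose one that lies in a face of $\mathrm{BC}^\pm$ of least dimension. A compact convex set is the closed convex hull of its exposed points, so it suffices to show that $\mathcal C$ is a vertex.

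No support point of one cluster lies strictly between two support points of another. Otherwise, exchanging a little of its mass against either of the two would move $\mathbf c$ in opposite directions. Also, no two clusters share two points, since the support graph is a forest. These facts give:

(∗) If $a<a'$ are the smallest and largest points of $\operatorname{supp}(C_i)$, then every other cluster is supported in $]-\infty,a]$ or in $[a',\infty[$.

Suppose that $\mathcal C$ is not a vertex, and take a nonzero direction in which it can be moved both ways. The masses that change form a subforest of the support graph. Its leaves are clusters whose weights lie strictly between their bounds. Choose a path between two leaves $i$ and $l$, with first point $x\in\operatorname{supp}(C_i)$ and last point $x'\in\operatorname{supp}(C_l)$.

Transferring a small multiple of the whole cluster $C_l$ to $C_i$ is feasible. It fixes $c_l$ and moves $c_i$ towards $c_l$, so $b_i(c_l-c_i)\le0$.

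If $x<c_i$, then (∗) shows that $x$ is the smallest point of $\operatorname{supp}(C_i)$ and that all later clusters on the path are supported in $]-\infty,x]$. Hence $c_l<c_i$. Likewise $x>c_i$ implies $c_l>c_i$. In all cases $b_i(x-c_i)\le0$, and by symmetry $b_l(x'-c_l)\le0$.

Now push mass $s$ along the path from $C_l$ to $C_i$. Up to a term linear in $s$, the objective changes by

$$b_i(x-c_i)\frac{s}{\omega(C_i)+s}+b_l(x'-c_l)\frac{-s}{\omega(C_l)-s}.$$

Both fractions are concave, so the objective is convex on the interval of feasible $s$. It is maximal at the interior point $0$ and is therefore constant. An endpoint of the interval gives the same vector $\mathbf c$ and lies in a smaller face, a contradiction.

(b) The vectors of cluster weights lie on a segment. A clustering supported in a given forest is determined affinely by its vector of weights. Hence the extreme points of $Q^\pm$ lie in a compact semialgebraic subset of $Q^\pm$ of dimension at most one. By Scheiderer [15], the closed convex hull of any semialgebraic set of dimension at most one is a spectrahedral shadow. ∎

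## 4. A sparse obstruction

Let $t=(t_1,\dots,t_4)$, and let $\mathcal A$ be the set of exponents of the twelve monomials

$$1,\qquad t_r,\quad t_r^2\quad(1\le r\le4),\qquad t_1t_2,\quad t_2t_3,\quad t_3t_4.$$

The following polynomial uses only these monomials:

$$p(t)=(1+t_1-t_2)^2+(1-t_3+t_4)^2+2t_2t_3-1 .$$

Its matrix is Shaked-Monderer's example [16] of a copositive matrix, patterned on the five-vertex fan, that is not the sum of a positive semidefinite and a nonnegative matrix. We need a stronger property, which Powers and Reznick [13] established for the Horn form; see also [3, Example 3.4]. The divisibility step below comes from their argument.

Write $\mathbb R[\mathbb Q^4]$ for the ring of finite real linear combinations of monomials $t^\nu$ with $\nu\in\mathbb Q^4$.

**LEMMA 4.1.** *The polynomial $p$ is nonnegative on $[0,\infty[^4$, but it is not a sum of squares in $\mathbb R[\mathbb Q^4]$.*

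*Proof.* For $t\ge0$, put $a=\min\{t_2,1\}$ and $b=\min\{t_3,1\}$. Then

$$p(t)\ge(1-a)^2+(1-b)^2+2ab-1=(1-a-b)^2.$$

Suppose that $p=\sum_jg_j^2$. If $\nu$ is a vertex of the convex hull of all exponents occurring in the $g_j$, then $t^{2\nu}$ cannot cancel. Hence all these exponents are nonnegative and have coordinate sum at most $1$. Let $g_{j,\rho}$ be the part of $g_j$ that is homogeneous of degree $\rho$ in $(t_3,t_4)$. Its degree in $(t_1,t_2)$ is at most $1-\rho$.

Put $\lambda=1+t_1-t_2$. Then $p(t_1,t_2,st_3,st_4)=\lambda^2+O(s)$ as $s\downarrow0$. Consequently, for $\rho<1/2$, the function $g_{j,\rho}$ vanishes at all positive $t$ with $\lambda=0$.

Fix $t_3,t_4>0$ and substitute $t_1=u^n$, $t_2=v^n$, where $n$ is a common denominator of the exponents. We obtain a polynomial of degree at most $(1-\rho)n$ that vanishes on an arc of the irreducible Fermat curve $1+u^n-v^n=0$. It is therefore divisible by $1+u^n-v^n$. Comparing degrees gives

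$$g_{j,0}=\gamma_j\lambda,\qquad g_{j,\rho}=0\quad(0<\rho<1/2),$$

where $\gamma_j$ is the constant term of $g_j$. Note that $\sum_j\gamma_j^2=p(0)=1$.

For $0<\rho<1$, the part of $\sum_jg_j^2$ of degree $\rho$ in $(t_3,t_4)$ is now $2\lambda\sum_j\gamma_jg_{j,\rho}$, and it must vanish. Thus $g=\sum_j\gamma_jg_j$ is the sum of $1+t_1-t_2$ and a homogeneous expression of degree $1$ in $t_3,t_4$ alone.

The polynomial $p$ is invariant under reversing the order of the variables. So the same $g$ is also the sum of $1-t_3+t_4$ and a homogeneous expression of degree $1$ in $t_1,t_2$ alone. It follows that

$$g=1+t_1-t_2-t_3+t_4.$$

The Cauchy–Schwarz inequality gives $g^2\le p$ on the orthant. At $(1,0,0,1)$ this reads $9\le7$, a contradiction. ∎

Fix a translation-invariant total order on $\mathbb Q^4$. For a real closed field $R$, let $H$ be the field of Hahn series $\sum_\nu a_\nu\varepsilon^\nu$ with $a_\nu\in R$ and well-ordered support in $\mathbb Q^4$. This field is real closed, and the sign of a series is that of its coefficient with the least exponent. We use the following result.

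**THEOREM 4.2** (Bodirsky, Kummer, and Thom [3, Theorems 2.13 and 3.7, Remark 2.14]). *Suppose that $\sum_\nu p_\nu t^\nu$ is not a sum of squares in $\mathbb R[\mathbb Q^4]$. Then there are a real closed field $R\supset\mathbb R$ and a function $\theta:\mathbb Q^4\to R$ with $\theta(0)=1$ and $\sum_\nu p_\nu\theta(\nu)<0$ such that the map*

$$L:H\to H,\qquad \sum_\nu a_\nu\varepsilon^\nu\mapsto\sum_\nu\theta(\nu)a_\nu\varepsilon^\nu,$$

*applied entrywise, preserves positive semidefiniteness of matrices of every size.*

Call a rational function *flat* if it is defined at $0$ and its Taylor series there has only terms of degree at least $3$. Call $t$ *increasing* if $t_1\le\dots\le t_4$, and *decreasing* if $t_1\ge\dots\ge t_4$.

**PROPOSITION 4.3.** *Let $Q\subset\mathbb R^n$, let $\psi$ be a rational map from $\mathbb R^4$ to $\mathbb R^n$ defined at $0$, and let $\ell_*$ and $\ell_\nu$ $(\nu\in\mathcal A)$ be affine functions on $\mathbb R^n$. Suppose that, for some $\delta>0$:*

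(i) *$\psi(t)\in Q$ for all increasing $t\in[0,\delta]^4$, or for all decreasing $t\in[0,\delta]^4$;*

(ii) *$\ell_*(\psi(t))$ and all the functions $\ell_\nu(\psi(t))-t^\nu$ are flat;*

(iii) *$\ell_*+\sum_\nu q_\nu\ell_\nu\ge0$ on $Q$ whenever all $|q_\nu|\le\delta$ and $\sum_\nu q_\nu t^\nu\ge0$ on $[0,\infty[^4$.*

*Then $Q$ is not a spectrahedral shadow.*

*Proof.* Order $\mathbb Q^4$ first by *degree*, meaning coordinate sum, and break ties lexicographically. Let $\varepsilon_1,\dots,\varepsilon_4$ be the monomials whose exponents are the unit vectors. They are positive infinitesimals. By reading the coordinates forwards or backwards in the tie-break, we can make $\varepsilon=(\varepsilon_1,\dots,\varepsilon_4)$ monotone in the direction required by (i). Apply Theorem 4.2 to $p$.

Suppose that $Q$ has a representation (2.1), and let $Q_H$ be the set defined by the same formula over $H$. By Tarski's transfer principle, (i) and (iii) hold over $H$. In particular $\psi(\varepsilon)\in Q_H$. The map $L$ is $\mathbb R$-linear and fixes $1$, so applying it to the matrix inequality gives $z=L(\psi(\varepsilon))\in Q_H$.

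The polynomial $\varepsilon_1^{5/2}\,p(t_1/\varepsilon_1,\dots,t_4/\varepsilon_4)$ is nonnegative on the orthant of $H^4$. Its coefficients $q_\nu=p_\nu\varepsilon_1^{5/2}\varepsilon^{-\nu}$ have degree at least $1/2$, so they are infinitesimal and (iii) applies.

Let $O_3$ stand for any series whose terms all have degree at least $3$. The map $L$ preserves this property. By (ii),

$$\ell_*(z)=O_3,\qquad \ell_\nu(z)=\theta(\nu)\varepsilon^\nu+O_3.$$

Therefore

$$\ell_*(z)+\sum_\nu q_\nu\ell_\nu(z)=\varepsilon_1^{5/2}\sum_\nu p_\nu\theta(\nu)+O_3<0,$$

which contradicts (iii). ∎

Taking $\ell_*=0$ and coordinate functions for the $\ell_\nu$ gives a consequence for box-constrained quadratic programs on a path. It complements the sufficient conditions for semidefinite representability in [10].

**COROLLARY 4.4.** *The set $\operatorname{conv}\{(t^\nu)_{\nu\in\mathcal A}:t\in[0,1]^4\}$ is not a spectrahedral shadow.*

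## 5. Alternating chains in power diagrams

Let $\mathcal C^*$ be a balanced clustering with $k\ge9$ clusters, weights $\kappa_i$, and centers $c_i^*$. Let $\phi_1,\dots,\phi_k$ be affine functions on $\mathbb R^d$, and put $\Phi=\max_i\phi_i$. The regions where $\phi_i=\Phi$ form a power diagram. Let $G$ be the bipartite graph that joins $i$ to $x\in X$ when $\phi_i(x)=\Phi(x)$.

Put $I=\{1,3,5,7,9\}$ and fix $h>0$. We say that cluster $i$ *may lose* if $[\kappa_i^-,\kappa_i^+]=[\kappa_i-h,\kappa_i]$, and *may gain* if $[\kappa_i^-,\kappa_i^+]=[\kappa_i,\kappa_i+h]$.

These data form an *alternating chain* if there are distinct points $y_1,\dots,y_8\in X$ and numbers $\alpha,\beta,\gamma>0$ with the following properties.

**(A1)** The graph $G$ is a forest. It contains the support graph of $\mathcal C^*$ and the path $1,y_1,2,y_2,\dots,y_8,9$. Moreover, $y_i\in\operatorname{supp}(C_i^*)$ for $i\le8$.

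**(A2)** For $i\in I$,

$$\phi_i(c_i^*)=0,\qquad \phi_i(y_i)=\alpha\kappa_i\ \ (i\ne9),\qquad\phi_i(y_{i-1})=-\alpha\kappa_i\ \ (i\ne1).$$

For $i=3,5,7$, the points $y_{i-1},c_i^*,y_i$ are affinely independent.

**(A3)** Cluster $1$ may lose and cluster $9$ may gain. Clusters $3,5,7$ either all may lose or all may gain. Each cluster $i\notin I$ is inflexible, or may lose and has $\phi_i(c_i^*)\le-\gamma$, or may gain and has $\phi_i(c_i^*)\ge\gamma$.

**(A4)** If $i$ and $x\in X$ are not adjacent in $G$, then $\Phi(x)-\phi_i(x)\ge\gamma$. Each $\phi_i$ varies by at most $\beta$ on $X$, and

$$10kh\beta<\gamma\kappa_{\min},\qquad\text{where }\kappa_{\min}=\min_i\kappa_i^-.$$

**THEOREM 5.1.** *If there is an alternating chain, then $Q^\pm$ is not a spectrahedral shadow.*

For the proof we define a four-parameter family $\mathcal C(t)$. Start from $\mathcal C^*$. For $r=1,\dots,4$, move mass $t_r$ of $y_{2r-1}$ from cluster $2r-1$ to cluster $2r$, and move the same mass of $y_{2r}$ from cluster $2r$ to cluster $2r+1$. Only the clusters in $I$ change weight. With $t_0=t_5=0$, their new weights are

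$$w_r=\kappa_{2r-1}+t_{r-1}-t_r\qquad(1\le r\le5).$$

Let $T$ be the polytope of all $t\in\mathbb R^4$ for which $\mathcal C(t)$ is a balanced clustering. By (A3), we have $t_1,t_4\in[0,h]$, and every $t\in T$ is monotone with steps of size at most $h$. In particular $T\subset[0,2h]^4$. By (A1) and (A3), $T$ contains all sufficiently small $t\ge0$ that are monotone in the appropriate direction. Put

$$\psi(t)=\mathbf c(\mathcal C(t)),\qquad \ell_*(c_1,\dots,c_k)=\sum_{i=1}^k\kappa_i\big(\phi_i(c_i^*)-\phi_i(c_i)\big).$$

For any balanced clustering $\mathcal C$, write

$$u_i=\omega(C_i)-\kappa_i,\qquad e_i=\phi_i(c_i)-\phi_i(c_i^*),\qquad D=\sum_{i,j}\omega_j\xi_{i,j}\big(\Phi(x_j)-\phi_i(x_j)\big).$$

By (A1), $D=\sum_i\kappa_i\phi_i(c_i^*)-\sum_i(\kappa_i+u_i)\phi_i(c_i)$. Rearranging gives

$$\ell_*(\mathbf c(\mathcal C))=D+\sum_{i\notin I}u_i\phi_i(c_i^*)+\sum_{i=1}^ku_ie_i.\tag{5.1}$$

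The first lemma describes $\ell_*$ on the family $\mathcal C(t)$. The alternating signs in (A2) make its quadratic part cancel and leave a positive cubic.

**LEMMA 5.2.** *The function $\ell_*\circ\psi$ is flat, and $\ell_*(\psi(t))\ge\eta\|t\|^3$ on $T$ for some $\eta>0$. For every $\nu\in\mathcal A$ there is an affine function $\ell_\nu$ such that $\ell_\nu(\psi(t))-t^\nu$ is flat.*

*Proof.* Let $i=2r-1$. Omitting terms with the factor $t_0$ or $t_5$, the centers of $\mathcal C(t)$ are

$$c_i=c_i^*+\frac{t_{r-1}}{w_r}(y_{i-1}-c_i^*)-\frac{t_r}{w_r}(y_i-c_i^*)\qquad(r\le5),\tag{5.2}$$

$$c_{2r}=c_{2r}^*+\frac{t_r}{\kappa_{2r}}(y_{2r-1}-y_{2r})\qquad(r\le4).\tag{5.3}$$

The first two terms of (5.1) vanish for $\mathcal C(t)$. We have $u_i=t_{r-1}-t_r$, and (A2) gives $e_i=-\alpha\kappa_i(t_{r-1}+t_r)/w_r$. Hence

$$\ell_*(\psi(t))=\alpha\sum_{r=1}^5\frac{\kappa_{2r-1}}{w_r}\,(t_r^2-t_{r-1}^2)=\alpha\sum_{r=1}^5\frac{(t_r+t_{r-1})(t_r-t_{r-1})^2}{w_r}.$$

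The second equality uses $\kappa_{2r-1}/w_r=1+(t_r-t_{r-1})/w_r$ and $\sum_r(t_r^2-t_{r-1}^2)=0$. The cubic numerators are nonnegative on the orthant, where their only common zero is $0$. This proves the first assertion.

By (5.2), (5.3), and (A2), each of $t_r$, $t_{r-1}/w_r$, and $t_r/w_r$ is an affine function of $\psi(t)$. For $s\in\{r-1,r\}$, so is

$$\kappa_i^2\frac{t_s}{w_r}-\kappa_it_s=\frac{\kappa_i}{w_r}\,t_s(t_r-t_{r-1}).$$

This function differs from $t_s(t_r-t_{r-1})$ by a flat function. Taking $r=1,2,3,4$ in turn and forming linear combinations, we obtain $t_1^2,\ t_1t_2,\ t_2^2,\dots,\ t_3t_4,\ t_4^2$ up to flat functions. ∎

The second lemma shows that leaving the family has a linear cost. We use the distance $\|\mathcal C-\mathcal C'\|=\sum_{i,j}\omega_j|\xi_{i,j}-\xi'_{i,j}|$.

**LEMMA 5.3.** *There is $\eta'>0$ such that every balanced clustering $\mathcal C$ admits a $t\in T$ with*

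$$\ell_*(\mathbf c(\mathcal C))\ge\ell_*(\psi(t))+\eta'\|\mathcal C-\mathcal C(t)\|.$$

*Proof.* Let $\Delta$ be the total mass that $\mathcal C$ places on pairs outside $G$, plus $\sum_{i\notin I}|u_i|$. By (A3) and (A4), the first two terms of (5.1) sum to at least $\gamma\Delta$.

Regard the change of masses from $\mathcal C^*$ to $\mathcal C$ as a flow. It runs from a cluster to a point where mass decreases, and from a point to a cluster where mass increases. The flow is conserved at the points. It therefore decomposes into flows on simple directed cycles and on simple directed paths, each path leading from a cluster that loses weight to one that gains weight. Adding any subset of these components to $\mathcal C^*$ gives a balanced clustering, because every mass and every weight stays between its values in $\mathcal C^*$ and $\mathcal C$.

Keep only the paths that lie in $G$ and have both ends in $I$. As $G$ is a forest, they are subpaths of the path in (A1). Together they produce $\mathcal C(t)$ for some $t\in T$.

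Every discarded component uses a pair outside $G$ or has an end outside $I$. The discarded components thus carry a total amount of at most $\Delta$. Each has at most $2k$ edges, so

$$\varrho:=\|\mathcal C-\mathcal C(t)\|\le2k\Delta.$$

The derivative of $e_i$ with respect to the mass of $x_j$ in $C_i$ is $(\phi_i(x_j)-\phi_i(c_i))/\omega(C_i)$. Its absolute value is at most $\beta/\kappa_{\min}$ throughout $\mathrm{BC}^\pm$. Let $u_i',e_i'$ be the values of $u_i,e_i$ at $\mathcal C(t)$. Then

$$\sum_i|e_i-e_i'|\le\frac{\beta\varrho}{\kappa_{\min}},\qquad |e_i'|\le\frac{4h\beta}{\kappa_{\min}},\qquad\sum_i|u_i-u_i'|\le\varrho,\qquad|u_i|\le h,$$

where the second bound uses $T\subset[0,2h]^4$. Hence

$$\Big|\sum_iu_ie_i-\sum_iu_i'e_i'\Big|\le\frac{5h\beta}{\kappa_{\min}}\,\varrho.$$

Since $\ell_*(\psi(t))=\sum_iu_i'e_i'$, the claim follows from (5.1) with $\eta'=\gamma/(2k)-5h\beta/\kappa_{\min}$. This number is positive by (A4). ∎

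*Proof of Theorem 5.1.* We have verified conditions (i) and (ii) of Proposition 4.3. For (iii), let $q(t)=\sum_\nu q_\nu t^\nu$ be nonnegative on the orthant, with all $|q_\nu|\le\delta$. Put $\ell=\ell_*+\sum_\nu q_\nu\ell_\nu$.

The functions $\ell_\nu\circ\mathbf c$ are Lipschitz on $\mathrm{BC}^\pm$. For small $\delta$, Lemma 5.3 therefore provides, for each balanced $\mathcal C$, a $t\in T$ with $\ell(\mathbf c(\mathcal C))\ge\ell(\psi(t))$. By Lemma 5.2 and compactness of $T$, there is a constant $M$, independent of $q$ and $\delta$, such that

$$\ell(\psi(t))\ge q(t)+(\eta-M\delta)\|t\|^3\qquad(t\in T).$$

For small $\delta$ the right-hand side is nonnegative. Thus $\ell\ge0$ on $Q^\pm$. ∎

It remains to construct alternating chains.

*Proof of Theorem 2.1.* By subsection 2.2 we may take $d=2$. Put $N=\lfloor m/k\rfloor$. Choose $\kappa_i\in\{N,N+1\}$ with sum $m$ such that

$$\kappa_1=N+1,\qquad\kappa_9=N,\qquad\kappa_3=\kappa_5=\kappa_7.$$

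This is possible: the choice $\kappa_3=N$ covers the remainders $1,\dots,k-4$ of $m$ modulo $k$, and $\kappa_3=N+1$ covers $4,\dots,k-1$. With $h=1$, clusters of size $N+1$ may lose and clusters of size $N$ may gain.

Let $v_1,\dots,v_k=v_0$ be the vertices, in cyclic order, of a regular polygon centered at $0$. Define $\phi_i$ by

$$\phi_i(0)=-2,\qquad\phi_i(v_{i-1})=\phi_i(v_i)=-1.$$

The $i$th cell is the cone spanned by $v_{i-1}$ and $v_i$. Put $\alpha=1/N$, and for $i\in I$ set

$$y_i=(2+\alpha\kappa_i)v_i\quad(i\ne9),\qquad y_{i-1}=(2-\alpha\kappa_i)v_{i-1}\quad(i\ne1).$$

Let $z_i=s_i(v_{i-1}+v_i)$, where $s_i=1$ for $i\in I$. For $i\notin I$, take $s_i=1/2$ if the cluster may lose and $s_i=3/2$ if it may gain. Then $z_i$ is interior to the $i$th cell, and $\phi_i(z_i)$ equals $0$, $-1$, or $1$, respectively.

Let $C_i^*$ consist of $\kappa_i$ distinct points. For $i\le8$ one of them is $y_i$, and all the others lie within distance $O(1/N)$ of $z_i$. For $i\in I$, place these other points so that $\phi_i(c_i^*)=0$. This is possible because $y_i$, if present, contributes only $1/N$ to that average. Let $X$ be the union of the clusters.

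For large $N$, each $y_i$ lies in exactly the cells $i$ and $i+1$, and every other point lies in the interior of its own cell. This gives (A1). For $i=3,5,7$, the triple $y_{i-1},c_i^*,y_i$ tends to the affinely independent triple $v_{i-1},\ v_{i-1}+v_i,\ 3v_i$. This gives (A2).

As $N\to\infty$, the centers tend to the $z_i$, and all points approach fixed positions in the open cells or on the open rays between them. We can therefore choose $\beta$ and $\gamma$ independently of $N$ so that the inequalities in (A3) and (A4) hold strictly for large $N$. Here $\kappa_{\min}=N$. Thus we have an alternating chain.

Finally, perturb all points slightly. For $i\le9$, adjust $\phi_i$ so that it keeps its values at those of $y_{i-1},y_i$ that exist, and at $c_i^*$ if $i\in I$. These are conditions at affinely independent points, so a small adjustment suffices. The graph $G$ and all strict inequalities persist. Theorem 5.1 therefore applies on a neighborhood of the configuration. ∎

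*Proof of Theorem 2.2.* A generic projection reduces the claim to $d=2$. By the theorem of Erdős and Szekeres [7], there is an $m_0$ such that any $m_0$ planar points, no three collinear, include $13$ points in convex position. Cut off a set $X_0$ of exactly $m_0$ points of $X$ by a line. Label $13$ points of $X_0$ in convex position, in cyclic order, as

$$y_0,\ y_1,\ y_2,\ z_3,\ y_3,\ y_4,\ z_5,\ y_5,\ y_6,\ z_7,\ y_7,\ y_8,\ y_9.$$

If the triangle $y_{i-1}z_iy_i$ contains further points of $X$, replace $z_i$ by one of them that is closest to the line $y_{i-1}y_i$. The three triangles then contain no further points. Let $Y$ be the resulting set of $13$ points. For $i=1,\dots,9$, let $S_i=\{y_{i-1},y_i\}$, with $z_i$ added when $i=3,5,7$.

For each $i\le9$, take an affine function that vanishes at $y_{i-1},y_i$ and is negative at the other points $y_l$. It is positive at $z_i$, if that point exists, and negative at the other points $z_l$. For small $\sigma>0$, perturb it slightly to a function $\phi_i$ with

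$$\phi_i(y_l)=(-1)^{l+1}\sigma\qquad(l=i-1,\,i).$$

Within $Y$, the function $\phi_i$ attains the maximum of $\phi_1,\dots,\phi_9$ exactly on $S_i$.

Choose $0<\kappa<\frac12\min_j\omega_j$. Give each $C_i^*$, $i\le9$, weight $\kappa$ and support $S_i$. If $S_i$ has two points, use equal masses. For $i=3,5,7$, the line $\phi_i=0$ separates $y_{i-1}$ from $y_i$ and so meets the interior of the triangle. Choose the masses so that $c_i^*$ is such an interior point. Then (A2) holds with $\alpha=\sigma/\kappa$.

Every point of $X_0$ still has unassigned weight, which we put in a cluster of its own. We define the affine functions of these clusters one at a time. Call a point *treated* if it lies in $Y$ or its function has been defined.

For the next point $x\in X_0$, take an existing function $\phi$ that is maximal at $x$. The set $S$ of treated points at which $\phi$ is maximal is some $S_i$ or a single point. Hence $x\notin\operatorname{conv}(S\setminus\{x\})$. Choose an affine function $\lambda$ that is negative on $S\setminus\{x\}$, with $\lambda(x)=0$ if $x\in Y$ and $\lambda(x)>0$ otherwise. Give the new cluster the function $\phi+s\lambda$ with small $s>0$. This function lies strictly below the current maximum at all other treated points. The graph $G$, restricted to the treated points, thus gains a leaf if $x\in Y$, and an isolated edge otherwise.

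If $X\ne X_0$, put $X\setminus X_0$ in one last cluster. Its function is a large multiple of an affine function that is positive on $X\setminus X_0$ and negative on $X_0$. Now (A1) holds, and $k\le m_0+10$.

Choose the bounds so that cluster $1$ may lose, clusters $3,5,7,9$ may gain, and all others are inflexible. This gives (A3). Since $X$ is finite, suitable $\beta$ and $\gamma$ exist, and (A4) holds for all sufficiently small $h$. Theorem 5.1 completes the proof. ∎

## 6. Final remarks

Our negative results concern exact formulations. In the combinatorial case, the polytope $Q_I^\pm$ remains a good approximation of $Q^\pm$.

To see this, let $\mathbf c(\mathcal C)$ be extreme. Its support graph is a forest, so each cluster has at most $k-1$ split points. By total unimodularity, $\mathcal C$ is the mean of a random balanced integer clustering $\mathcal C'$ obtained by rounding all entries and all weights up or down. Put

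$$Z_i=\sum_j(\xi'_{i,j}-\xi_{i,j})(x_j-c_i).$$

Then $c_i'-c_i=Z_i/\omega(C_i')$ and $\mathbb EZ_i=0$. Therefore

$$\|\mathbb Ec_i'-c_i\|=\Big\|\mathbb E\Big[Z_i\Big(\frac1{\omega(C_i')}-\frac1{\omega(C_i)}\Big)\Big]\Big\|\le\frac{(k-1)\operatorname{diam}X}{(\kappa_i^-)^2}.$$

For fixed $k$, the bodies in Theorem 2.1 thus lie within Hausdorff distance $O(m^{-2}\operatorname{diam}X)$ of $Q_I^\pm$, although they have no semidefinite lift of any size.

We have not determined the least number of clusters for which a lift can fail to exist. By Theorems 2.1 and 2.3 it lies between three and nine. By Theorems 2.2 and 2.3, the least number of flexible clusters lies between three and five.
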